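# How Much Can Further Debiasing Shorten Conformal Ridge Intervals?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debiased conformal ridge regression applies one bias correction before calibration, and the correction can be repeated. We determine how much repetition can gain when each estimator uses its best deterministic penalty and no threshold. The covariates and errors are Gaussian, the dimension is arbitrary, and the condition number and signal-to-noise ratio are at most polynomial in the sample size $n$. Suppose that $l-1$ corrections bring the expected length within a relative excess $t$ of the oracle length, where $t$ lies between $1/n$ and a small constant. Then, for $k<l$, already $k-1$ corrections give excess $O(t^{(kl-1)/\{(k+1)(l-1)\}})$. If some number of corrections achieves $t$, a single correction achieves $O[\{t/\log(1/t)\}^{2/3}]$. Each bound is attained up to constants, and no such bound holds for a fixed design. The main tool is a lower bound on the length of every valid prediction set, averaged over rotations of the covariates.

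**Key words and phrases:** Conformal prediction, debiasing, iterated ridge regression, lower bound, random design.

## 1. Introduction

Split conformal prediction gives valid intervals around any fitted regression function (Lei et al., 2018), so the fit matters mainly through the length of the interval. Wu, Shang et al. (in press) propose debiased conformal threshold ridge regression (DeCThRR), which corrects the ridge bias before calibration. It builds on Shao and Deng (2012) and Zhang and Politis (2022). Let $h$ be the penalty, $\theta$ the target and $\lambda_r$ the smallest positive singular value of the design. In their bound on the width, the correction replaces a term of order $h\|\theta\|/\lambda_r^2$ by one of order $h^2\|\theta\|/\lambda_r^4$.

This suggests repeating the correction, since each repetition contributes another factor $h/\lambda_r^2$. However, the comparison holds $h$ fixed, and both terms vanish as $h\downarrow0$. It does not tell us what a correction is worth once every estimator has been tuned.

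Repeated correction is iterated Tikhonov regularization (Engl, Hanke and Neubauer, 1996; Gao and Tsay, 2024). For fixed designs, Dhillon et al. (2013) show that tuned ridge can be arbitrarily worse than principal component regression. For random designs with bounded signal-to-noise ratio, Wu, Bartlett et al. (2025) show that gradient descent is never much worse than ridge and can be polynomially better. Kim et al. (2026) extend such comparisons to monotone spectral filters. They also give risk bounds for iterated ridge that are tight under a bounded signal-to-noise ratio. Cheng (2026) gives dimension-free risk characterizations for analytic filters. To our knowledge, none of these works determines the largest possible gain of one order of debiasing over another.

We determine this gain, up to constants, for Gaussian random designs in which the intervals are close to the oracle. The condition number and the signal-to-noise ratio may grow polynomially, and our extremal examples have diverging signal-to-noise ratio. Write $t\ge 1/n$ for a small relative excess length. For tuned estimators without thresholding, the answer includes the following cases.

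| If excess $t$ is achieved with | then | achieves the order |
|---|---|---|
| any number of corrections | no correction | $t^{1/2}$ |
| two corrections | one correction | $t^{5/6}$ |
| three corrections | one correction | $t^{7/9}$ |
| any number of corrections | one correction | $\{t/\log(1/t)\}^{2/3}$ |

Every entry is attained. Thus the correction in DeCThRR can double the exponent of the excess length, and all further corrections together can multiply it by at most $3/2$.

The limit comes from the randomness of the design. Sample eigenvectors are tilted relative to population eigenvectors, so a strong signal leaks into weak directions. We quantify this effect by an information inequality on the orthogonal group. That technique is due to Wahl (2021), who used it for principal subspaces. See Warmuth et al. (2024) for other lower bounds on rotation-invariant methods. Our risk estimates use the splitting of the spectrum in Tsigler and Bartlett (2023), and our examples have the one-spike form used by Dhillon et al. (2013).

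Section 2 defines the intervals, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Sections S1 and S2.

## 2. Conformal Ridge Regression with Repeated Debiasing

We observe $2n$ labelled pairs $(X_i,Y_i)$ and predict $Y_0$ from $X_0$. The first $n$ pairs form the training data $(\mathbf X,y)$. For $h>0$, the estimator of order $k\ge1$ is
$$
\widehat\beta_{k,h}=\sum_{j=0}^{k-1}\{h(\mathbf X^\top\mathbf X+hI)^{-1}\}^{j}\,(\mathbf X^\top\mathbf X+hI)^{-1}\mathbf X^\top y .
$$
It applies $k-1$ corrections to ridge regression. Order two is the DeCThRR estimator with threshold zero. Its error is the expression (S3.13) on which the proof of Theorem 3 in Wu, Shang et al. (in press) is based.

Fix $\alpha\in(0,1)$. The interval $\widehat C_{k,h}$ has centre $X_0^\top\widehat\beta_{k,h}$. Its half-width is the $\lceil(1-\alpha)(n+1)\rceil$th smallest absolute residual among the remaining $n$ pairs. By exchangeability, its coverage is at least $1-\alpha$.

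## 3. Theoretical Results

### 3.1 Assumptions and notation

**C1** The pairs are i.i.d., with $X_i\sim\mathcal N(0,\Sigma)$ and $Y_i=X_i^\top\beta+\epsilon_i$. The error $\epsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$, $\sigma>0$, and $\Sigma$ has eigenvalues $\mu_1\ge\dots\ge\mu_p>0$.

**C2** For a constant $A\ge1$, $\mu_1/\mu_p\le n^A$ and $\beta^\top\Sigma\beta\le n^A\sigma^2$.

Neither assumption restricts $p$. Assumption C2 serves only to control an event of exponentially small probability. We do not impose Assumptions B1–B6 of Wu, Shang et al. (in press).

Let $z$ be the $1-\alpha/2$ standard normal quantile. The oracle interval has length $2z\sigma$. Define the relative excess length and its tuned versions by
$$
w(\widehat C)=\frac{\mathbb E|\widehat C|}{2z\sigma}-1,\qquad
w_k=\inf_{h>0}w(\widehat C_{k,h}),\qquad w_\infty=\inf_{k\ge1}w_k .
$$
For $\kappa>0$, put
$$
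b(\kappa)=\frac{\kappa^2\beta^\top\Sigma(\Sigma+\kappa I)^{-2}\beta}{\sigma^2},\qquad
v(\kappa)=\frac1n\sum_{j=1}^p\frac{\mu_j^2}{(\mu_j+\kappa)^2},
$$
and set $b(0)=0$. These are the normalized squared bias and variance of ridge regression when $\mathbf X^\top\mathbf X=n\Sigma$ and $h=n\kappa$.

### 3.2 A lower bound for all procedures

Let $U$ be a Haar-distributed orthogonal matrix, independent of the data. A *procedure* is a measurable, possibly randomized, rule that produces a set $\widehat C\subset\mathbb R$ from $UX_0$ and $(UX_i,Y_i)_{i\le2n}$. It may depend on $(\Sigma,\beta,\sigma)$, but it does not observe $U$. It is *valid* if $\mathbb P(Y_0\in\widehat C)\ge1-\alpha$. Both coverage and length are averaged over $U$.

Let $w_*$ be the infimum of $w$ over valid procedures. The rotation has no effect on $\widehat C_{k,h}$, so $w_*\le w_k$ for every $k$.

**Theorem 1.** *Under C1, there is $c>0$, depending only on $\alpha$, such that whenever $nv(\kappa)\ge2$,*
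$$
w_*\ge c\,\frac{b(\kappa)}{1+b(\kappa)}\cdot\frac{v(\kappa)}{1+v(\kappa)} .
$$

When $b$ and $v$ are small, no procedure can get below a constant times their product, at any penalty covered by the theorem. This includes DeCThRR with any threshold and any data-driven tuning, in the rotation-averaged sense just defined.

### 3.3 The gain from further debiasing

For integers $1\le k<l$, define
$$
F_{k,l}(t)=t^{\frac{kl-1}{(k+1)(l-1)}},\qquad
F_{k,\infty}(t)=t^{\frac{k}{k+1}}\{\log(1/t)\}^{-\frac{2(k-1)}{k+1}} .
$$

**Theorem 2.** *Let $1\le k<l\le\infty$ and assume C1–C2. There are $c,C>0$, depending only on $(\alpha,A,k,l)$, such that for every $t\in[1/n,c]$,*
$$
w_l<t\quad\Longrightarrow\quad w_k\le C\,F_{k,l}(t).
$$

**Theorem 3.** *Let $1\le k<l\le\infty$. There is $c>0$ such that, for every $n$ and every $t\in[1/n,c]$, some model satisfying C1–C2 with $A=1$ has*
$$
w_*\asymp w_l\asymp t,\qquad w_k\asymp F_{k,l}(t).
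$$
*Here $c$ and the implied constants depend only on $(\alpha,k,l)$.*

Take $(k,l)=(1,2)$. On the resulting models, the correction in DeCThRR reduces the tuned excess from order $\sqrt t$ to order $t$, and no valid procedure does better in order. Take instead $k=2$ and $l\ge3$. Then the single correction is polynomially suboptimal, by the largest amount that Theorem 2 permits.

**Remark 1.** The random design is essential. Suppose that $\mathbf X^\top\mathbf X=n\Sigma$ exactly, with $p=n$ and $\sigma=1$. With $h=nk\kappa$ and $r_j=\{1+\mu_j/(k\kappa)\}^{-k}$, the risk of order $k$ is
$$
\sum_j\mu_j\beta_j^2r_j^2+n^{-1}\sum_j(1-r_j)^2 .
$$
Let $\Sigma=\operatorname{diag}(\mu,1,\dots,1)$, $\mu^2=n^{k+2}$ and $\Sigma^{1/2}\beta=\mu^ke_1$. For order $k$, the variance is bounded away from zero if $\kappa\le1$, and the squared bias is at least $4^{-k}$ if $\kappa\ge1$. Order $k+1$ with $\kappa=\sqrt n$ has risk $O(1/n)$. Hence, with a fixed design, any one additional correction can reduce the tuned risk from a constant to $O(1/n)$.

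## 4. Discussion

Under a Gaussian random design, repeated debiasing has diminishing returns. Passing from order $k$ to order $k+1$ multiplies the exponent of the excess length by at most $k(k+1)/(k^2+k-1)$, that is, by $2,\ 6/5,\ 12/11,\dots$, and each factor occurs.

Theorems 2 and 3 compare estimators with threshold zero and the best deterministic penalty. Theorem 2 does not bound the gain from thresholding in a coordinate system where the signal is sparse, or from discontinuous filters such as principal component regression. We have not treated non-Gaussian designs or problems in which the excess length stays large.

## S1 Lemmas and Proofs

By rescaling and rotating, take $\sigma=1$ and $\Sigma=\operatorname{diag}(\mu_1,\dots,\mu_p)$. Throughout, $n$ is sufficiently large. In Theorems 2 and 3 this follows from $1/n\le c$. The constants in this section depend at most on $\alpha$ and $A$, and never on the order $k$.

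Write $h=nk\kappa$ and
$$
G=n^{-1/2}\mathbf X\Sigma^{-1/2},\qquad K=G\Sigma G^\top,\qquad \gamma=\Sigma^{1/2}\beta,\qquad f=G\gamma .
$$
Let $g_j$ be the $j$th column of $G$. Summing the geometric series gives $\Sigma^{1/2}\widehat\beta_{k,h}=\Sigma G^\top q(K)(f+n^{-1/2}\epsilon)$, where
$$
r(s)=\{1+s/(k\kappa)\}^{-k},\qquad q(s)=\{1-r(s)\}/s,\qquad q(0)=1/\kappa .
$$
For every order,
$$
e^{-s/\kappa}\le r(s)\le\frac{\kappa}{s+\kappa},\qquad
\frac1{s+\kappa}\le q(s)\le\min\Big(\frac1s,\frac1\kappa\Big)\le\frac2{s+\kappa}. \tag{S1.1}
$$
Given $\mathbf X$, the squared bias and the variance are
$$
B=\|\Sigma G^\top q(K)f-\gamma\|^2,\qquad V=n^{-1}\|\Sigma G^\top q(K)\|_F^2 .
$$
Put $\omega(x)=\sqrt{1+x}-1$. This function is increasing, concave and subadditive. It satisfies $\omega(x)\le\min(x,\sqrt x)$ and $\omega(ax)\le a\,\omega(x)$ for $a\ge1$.

**Lemma 1.** $\mathbb E\,\omega(B+V)\lesssim w(\widehat C_{k,h})\lesssim\mathbb E\,\omega(B+V)+1/n$.

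*Proof.* Let $e=\Sigma^{1/2}(\widehat\beta_{k,h}-\beta)$. Given the training data, the calibration residuals are i.i.d. $\mathcal N(0,1+\|e\|^2)$. Therefore $\mathbb E|\widehat C_{k,h}|=2z_n\mathbb E(1+\|e\|^2)^{1/2}$, where $z_n$ is the mean of the relevant order statistic of $n$ absolute standard normal variables.

The quantile function of an absolute standard normal variable is convex. The corresponding uniform order statistic has mean in $[1-\alpha,\,1-\alpha+1/n]$ and variance $O(1/n)$. Jensen's inequality gives $z_n\ge z$. A second-order Taylor expansion near $1-\alpha$ gives $z_n\le z+O(1/n)$, because the uniform order statistic leaves a fixed neighbourhood of $1-\alpha$ with exponentially small probability.

Given $\mathbf X$, the vector $e$ is Gaussian, with $\mathbb E\|e\|^2=B+V$ and $\mathbb E\|e\|^4\le3(B+V)^2$. The Paley–Zygmund and Jensen inequalities give
$$
\omega(B+V)/24\le\mathbb E\{\omega(\|e\|^2)\mid\mathbf X\}\le\omega(B+V).\qquad\square
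$$

Let $m=\lfloor n/20\rfloor$. Split the coordinates into $H=\{1,\dots,\min(m,p)\}$ and its complement $J$. Write $K=K_H+K_J$, where $K_H=G_H\Sigma_HG_H^\top$. Define
$$
\mu_*=\mu_{m+1},\qquad \nu^2=n^{-1}\operatorname{tr}\Sigma_J^2,\qquad \kappa_0=\mu_*+\nu,
$$
with all three equal to zero if $J$ is empty. Let $\mathcal U$ be the span of $\gamma$ and $\{e_j:j\in H\}$.

**Lemma 2.** *There are a deterministic $\tau\ge0$, equal to zero if $J$ is empty, an absolute constant $C_0$, and an event $\mathcal G$ of probability at least $1-6e^{-n/32}$, on which*

1. $\|u\|/2\le\|Gu\|\le2\|u\|$ *for all* $u\in\mathcal U$;
2. $\tau I\preceq K_J\preceq(\tau+2C_0\kappa_0)I$;
3. $\|G_J\Sigma_J^2G_J^\top-\nu^2I\|\le C_0\mu_*\kappa_0$.

*On $\mathcal G$, for all $a\in\mathbb R^n$ and $u\in\mathcal U$,*
$$
\|\Sigma G^\top a-u\|+\kappa_0\|a\|\asymp\|(K-\tau I)a-Gu\|+\kappa_0\|a\|. \tag{S1.2}
$$

*Proof.* The singular values of an $n\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Taking $j\le m+1$ and $x=\sqrt n/4$ gives part 1.

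For a standard Gaussian vector $g$ and $T\succeq0$, Laurent and Massart (2000) give
$$
\mathbb P\{|g^\top Tg-\operatorname{tr}T|>2(x\operatorname{tr}T^2)^{1/2}+2x\|T\|\}\le2e^{-x}.
$$
Take $x=4n$ and use a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. With probability at least $1-2e^{-n}$,
$$
\|G_JTG_J^\top-n^{-1}\operatorname{tr}(T)I\|\le C_0\{(n^{-1}\operatorname{tr}T^2)^{1/2}+\|T\|\}.
$$
The choice $T=\Sigma_J$ gives part 2, with $\tau=(n^{-1}\operatorname{tr}\Sigma_J-C_0\kappa_0)_+$. The choice $T=\Sigma_J^2$ gives part 3.

For (S1.2), let $u'=(\Sigma_HG_H^\top a,0)-u\in\mathcal U$. By part 3, $u'$ differs from $\Sigma G^\top a-u$ by $O(\kappa_0\|a\|)$. By part 2, $Gu'=K_Ha-Gu$ differs from $(K-\tau I)a-Gu$ by $O(\kappa_0\|a\|)$. Part 1 gives $\|Gu'\|\asymp\|u'\|$. $\square$

Define $\rho(s)=r(s)+\tau q(s)$. For $s\ge\tau$, this is the convex combination $r\cdot1+(1-r)\tau/s$. Hence
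$$
\max\{r(s),\tau/s\}\le\rho(s)\le r(s)+\tau/s, \tag{S1.3}
$$
where $\tau/s$ means zero if $\tau=0$. On $\mathcal G$, every eigenvalue of $K$ is at least $\tau$.

**Lemma 3.** *On $\mathcal G$, the following hold for $\kappa>0$.*

*(a) If $\kappa\ge\kappa_0$, then $\|\kappa(K-\tau I+\kappa I)^{-1}f\|^2\lesssim b(\kappa)$.*

*(b) If $\kappa+\tau\ge\kappa_0$, then $B+b(\kappa_0)\asymp\|\rho(K)f\|^2+b(\kappa_0)$.*

*Proof.* (a) Put
$$
a_0=G_H(G_H^\top G_H)^{-1}(\Sigma_H+\kappa I)^{-1}\gamma_H,\qquad
u=\big(\kappa(\Sigma_H+\kappa I)^{-1}\gamma_H,\ \gamma_J\big)\in\mathcal U .
$$
Then $\kappa^2\|a_0\|^2\le4b(\kappa)$. Also $\|u\|^2\le4b(\kappa)$, because $\mu_j\le\kappa$ on $J$. We have
$$
f=K_Ha_0+Gu=(K-\tau I)a_0-(K_J-\tau I)a_0+Gu .
$$
After multiplication by $\kappa(K-\tau I+\kappa I)^{-1}$, the three terms have norms at most $\kappa\|a_0\|$, $2C_0\kappa_0\|a_0\|$ and $2\|u\|$.

(b) Apply (S1.2) with $a=q(K)f$ and $u=\gamma$, noting that $f-(K-\tau I)a=\rho(K)f$. If $\kappa_0>0$, then $q(s)\le2/(s-\tau+\kappa_0)$ for $s\ge\tau$. Part (a) therefore gives $\kappa_0^2\|a\|^2\lesssim b(\kappa_0)$. $\square$

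**Lemma 4.** *(a) If $\kappa_0>0$, then $v(\kappa_0)\gtrsim1$.*

*(b) On $\mathcal G$, $V\gtrsim v(\lambda)$, where $\lambda=\max(\kappa_0,\kappa+\tau)$.*

*(c) If $\kappa\ge\kappa_0$, then $\mathbb E(V\mathbf 1_{\mathcal G})\lesssim v(\kappa)$.*

*Proof.* (a) If $\mu_*\ge\kappa_0/2$, the coordinates in $H$ give $v(\kappa_0)\ge m/(9n)$. Otherwise $\nu\ge\kappa_0/2$, and those in $J$ give $v(\kappa_0)\ge\nu^2/(4\kappa_0^2)\ge1/16$.

For the remaining parts, (S1.1) gives
$$
V\asymp n^{-1}\sum_j\mu_j^2\|(K+\kappa I)^{-1}g_j\|^2. \tag{S1.4}
$$

(b) On $\mathcal G$, $K+\kappa I\preceq K_H+C\lambda I$. Hence
$$
G_H^\top(K+\kappa I)^{-1}G_H\succeq\{\Sigma_H+C\lambda(G_H^\top G_H)^{-1}\}^{-1}\succeq(\Sigma_H+4C\lambda I)^{-1}.
$$
Since $\|g_j\|\le2$, we get $\|(K+\kappa I)^{-1}g_j\|\gtrsim1/(\mu_j+\lambda)$ for $j\in H$. Thus $V$ dominates the part of $v(\lambda)$ indexed by $H$.

The part indexed by $J$ is at most $\nu^2/\lambda^2$. Fix a large absolute constant $C'$. If $\nu\le C'\mu_*$, this is at most a constant times the part indexed by $H$, because $\mu_*\le\lambda$ and $\mu_j\ge\mu_*$ on $H$. If $\nu>C'\mu_*$, Lemma 2 gives $G_J\Sigma_J^2G_J^\top\succeq\nu^2I/2$. At least $n-m$ eigenvalues of $K+\kappa I$ are at most $C\lambda$. The terms $j\in J$ in (S1.4) therefore contribute at least a constant times $\nu^2/\lambda^2$.

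(c) By (S1.2) with $u=0$, $\|\Sigma G^\top(K+\kappa I)^{-1}\|\lesssim1$ on $\mathcal G$. Each summand in (S1.4) is therefore bounded by a constant. It is also bounded by $\mu_j^2\|g_j\|^2/\kappa^2$. Since $\mathbb E\|g_j\|^2=1$, its expectation on $\mathcal G$ is $O\{\min(1,\mu_j^2/\kappa^2)\}$. Summing proves the claim. $\square$

**Lemma 5.** *Under C2, if $\kappa\ge\max(\kappa_0,n^{-A}\mu_p)$, then*
$$
w(\widehat C_{k,h})\lesssim\mathbb E\{\omega(B)\mathbf 1_{\mathcal G}\}+v(\kappa)+1/n .
$$

*Proof.* By (S1.1), $\|\Sigma G^\top q(K)\|^2\le\mu_1\sup_s sq(s)^2\le\mu_1/\kappa\le n^{2A}$. Since $\mathbb E\|f\|^2=\|\gamma\|^2\le n^A$, it follows that $\mathbb E(B+V)\lesssim n^{3A}$. Consequently,
$$
\mathbb E\{\omega(B+V)\mathbf 1_{\mathcal G^c}\}\le\{\mathbb E(B+V)\,\mathbb P(\mathcal G^c)\}^{1/2}\lesssim1/n .
$$
Now apply Lemmas 1 and 4(c). $\square$

## S2 Proofs of theorems

*Proof of Theorem 1.* Rescale the covariates so that $\kappa=1$. Put
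$$
D=\Sigma(\Sigma+I)^{-2},\qquad b=\beta^\top D\beta=b(1),\qquad d=\operatorname{tr}(D\Sigma)=nv(1)\ge2 .
$$
The diagonal matrices $D$, $D\Sigma$ and $D\Sigma^{-1}$ are all at most $I$. Fix a valid procedure with $w=w(\widehat C)<\infty$.

**Step 1: A short valid set is close to the oracle.** Let $\Gamma=\widehat C-X_0^\top\beta$, and let $\varphi$ be the standard normal density. Define
$$
\Delta=\int_{\Gamma\triangle[-z,z]}|1-\varphi(u)/\varphi(z)|\,du
=|\Gamma|-2z-\frac{\int_\Gamma\varphi-(1-\alpha)}{\varphi(z)} .
$$
Validity gives $\mathbb E\Delta\le2zw$. In particular $w\ge0$, so we may assume $b>0$.

On $[-2z,2z]$, the integrand is at least a constant times $\big||u|-z\big|$. The part of $\Gamma\triangle[-z,z]$ inside $[-2z,2z]$ therefore has measure $O(\sqrt\Delta)$.

Fix a smooth odd function $\psi$ supported in $[-2z,2z]$ with $\psi(z)=1$. Set $\Psi=\int_\Gamma\psi$ and $\Psi'=\int_\Gamma\psi'$. Over $[-z,z]$ these integrals would equal $0$ and $2$. Hence
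$$
\mathbb E\Psi^2+\mathbb E(\Psi'-2)^2\lesssim w. \tag{S2.1}
$$

**Step 2: Integration by parts along rotations.** For $\mathbf x=(x_0,\dots,x_{2n})$ and $\mathbf y=(y_1,\dots,y_{2n})$, let $R(\mathbf x,\mathbf y,\xi)$ be the average of $\int_{\widehat C}\psi(u-\xi)\,du$ over $U$ and any internal randomization. It is unchanged by a common rotation of the $x_i$. It is bounded and has a bounded continuous derivative in $\xi$.

Let $\pi$ be the joint Gaussian density of $(\mathbf x,\mathbf y)$, and let $W$ be skew-symmetric. By a change of variables,
$$
\int R(\mathbf x,\mathbf y,\beta^\top e^{sW}x_0)\,(e^{sW}x_0)_j\,\pi(e^{sW}\mathbf x,\mathbf y)\,d\mathbf x\,d\mathbf y
$$
does not depend on $s$. We may differentiate under the integral at $s=0$, because the derivative is bounded by a polynomial times a fixed Gaussian function. This gives
$$
\mathbb E(\Psi'X_{0j}\,\beta^\top WX_0)
=\mathbb E\Big[\Psi\Big\{(WX_0)_j+X_{0j}\Big(\sum_{i=1}^{2n}\epsilon_i\beta^\top WX_i-\sum_{i=0}^{2n}X_i^\top\Sigma^{-1}WX_i\Big)\Big\}\Big].
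$$
Define $W(x)=D(\beta x^\top-x\beta^\top)D$, which is linear in $x$. Use the last identity with $W=W(e_j)$ and sum over $j$. Writing $x=X_0$, we obtain
$$
\mathbb E(\Psi'Q)=\mathbb E(\Psi S),\qquad S=S_0+\sum_{i=1}^{2n}S_i, \tag{S2.2}
$$
where
$$
\begin{aligned}
Q&=b\,x^\top Dx-(\beta^\top Dx)^2\ge0,\\
S_0&=\beta^\top D^2x+(x^\top\Sigma^{-1}Dx-\operatorname{tr}D)\,\beta^\top Dx-(x^\top\Sigma^{-1}D\beta)(x^\top Dx),\\
S_i&=\epsilon_i\,\beta^\top W(x)X_i-X_i^\top\Sigma^{-1}W(x)X_i .
\end{aligned}
$$

**Step 3: Moment bounds.** We have $\mathbb EQ=bd-\beta^\top D\Sigma D\beta\ge b(d-1)\ge bd/2$. As $Q$ is a nonnegative Gaussian quadratic form, $\mathbb EQ^2\le3(\mathbb EQ)^2$.

Given $x$, the variables $S_1,\dots,S_{2n}$ are independent and centred, and the two terms of each are uncorrelated. The first term has variance
$$
\|\Sigma^{1/2}W(x)\beta\|^2\le\|D^{1/2}\{(\beta^\top Dx)\beta-bx\}\|^2=bQ .
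$$
Since $|\mu_j-\mu_{j'}|\le(1+\mu_j)(1+\mu_{j'})$, the second term has variance
$$
\sum_{j<j'}W(x)_{jj'}^2\frac{(\mu_j-\mu_{j'})^2}{\mu_j\mu_{j'}}
\le\sum_{j<j'}D_{jj}D_{j'j'}(\beta_jx_{j'}-\beta_{j'}x_j)^2=Q .
$$
The last equality is Lagrange's identity.

Each of the three linear forms in $S_0$ has variance at most $b$. The centred quadratic form has variance $2\operatorname{tr}D^2\le2d$, and $x^\top Dx$ has second moment at most $3d^2$. For Gaussian polynomials of degree at most two, the $L^4$ and $L^2$ norms are comparable. Thus $\mathbb ES_0^2\lesssim bd^2$, and
$$
\mathbb ES^2\lesssim bd^2+n(1+b)\,\mathbb EQ .
$$

By (S2.1), (S2.2) and the Cauchy–Schwarz inequality,
$$
2\,\mathbb EQ=\mathbb E(\Psi S)-\mathbb E\{(\Psi'-2)Q\}\lesssim\sqrt w\,(\mathbb ES^2+\mathbb EQ^2)^{1/2}.
$$
Squaring and dividing by $(\mathbb EQ)^2$ gives
$$
1\lesssim w\Big\{1+\frac1b+\frac{n(1+b)}{bd}\Big\}=w\Big(1+\frac1b\Big)\Big(1+\frac nd\Big),
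$$
which is the assertion. $\square$

In the next two proofs, constants may also depend on $k$ and $l$. Define
$$
M=\begin{cases}t^{-1/(2l-2)},&l<\infty,\\ \tfrac14\log(1/t),&l=\infty,\end{cases}
\qquad
\delta=(t^kM^{2-2k})^{1/(k+1)}\asymp F_{k,l}(t). \tag{S2.3}
$$
As $t\downarrow0$, we have $M\to\infty$, $\delta\to0$ and $t/\delta\to0$. We choose $c$ small enough for all uses of these limits below. In particular, $n\delta\ge\delta/t\ge2$.

*Proof of Theorem 2.* Suppose first that $p\le4n\delta$. Then $J$ is empty and $\kappa_0=\tau=0$. Use order $k$ with parameter $\kappa'=n^{-A}\mu_p$. By Lemma 3 and (S1.1), $B\lesssim b(\kappa')\le n^{-2A}\|\gamma\|^2\le1/n$ on $\mathcal G$. Also $v(\kappa')\le4\delta$. Lemma 5 gives $w_k\lesssim\delta$.

Now suppose that $p>4n\delta$. Fix an interval with excess below $t$, of order $l$ if $l<\infty$ and of any order if $l=\infty$. Denote its parameter by $\kappa$, and its filters by $r$ and $\rho$.

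**Step 1: Choice of the penalty for order $k$.** Since $v(\mu_p)\ge p/(4n)>\delta$, there is $\kappa'>\mu_p$ with $v(\kappa')=\delta$. By Lemma 4(a), $\kappa'>\kappa_0$. Apply Theorem 1 at $\kappa'$, and also at $\kappa_0$ if $\kappa_0>0$. Because $w_*<t$ and $t/\delta$ is small,
$$
b(\kappa')\lesssim t/\delta,\qquad b(\kappa_0)\lesssim t. \tag{S2.4}
$$

**Step 2: Consequences of the short competing interval.** Lemmas 1 and 4(b) give $v(\lambda)\lesssim t$ for $\lambda=\max(\kappa_0,\kappa+\tau)$. Thus $\lambda>\kappa'>\kappa_0$, and so $\lambda=\kappa+\tau$. From the definition of $v$, $v(\lambda)\ge(\kappa'/\lambda)^2v(\kappa')$. Hence
$$
(\kappa'/\lambda)^2\lesssim t/\delta. \tag{S2.5}
$$
Put $Z=\|\rho(K)f\|^2$. Lemmas 1 and 3(b), together with (S2.4), give
$$
\mathbb E\{\omega(Z)\mathbf 1_{\mathcal G}\}\lesssim t. \tag{S2.6}
$$

**Step 3: Comparison of the filters.** Let $r'$, $\rho'$ and $B'$ belong to order $k$ with parameter $\kappa'$. We claim that, on $\mathcal G$,
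$$
\|\rho'(K)f\|^2\lesssim\delta+(\delta/t)Z. \tag{S2.7}
$$
By (S1.3), $\rho'\le r'+\rho$ on the spectrum of $K$. It therefore suffices to bound $\|r'(K)f\|^2$.

Let $\bar r(s)=\kappa'/(s+\kappa')$. If $\tau\ge\kappa'$, then $r'(s)\le\bar r(s)\le\tau/s\le\rho(s)$, which proves the claim.

If $\tau<\kappa'$, then (S2.5) gives $\kappa\ge\lambda/2$. Thus $x=\kappa'/\kappa$ satisfies $x^2\lesssim t/\delta$. Write $u=s/\kappa$. We have $r'\le k^k\bar r^{\,k}$ and $\bar r\le\min(1,x/u)$. There are three ranges of $u$.

- For $u\le1$, (S1.1) gives $\bar r^{\,2k}\le1\le e^2r^2$.
- For $u>M$, we have $\bar r^{\,2k}\le(x/M)^{2k-2}\,\bar r^{\,2}$.
- For $1<u\le M$, we have $u^{-2k}/r^2\lesssim M^{2-2k}/t$. Indeed, if $l<\infty$, then $r\ge(2u)^{-l}$ and the left side is at most $4^lM^{2l-2k}=4^lM^{2-2k}/t$. If $l=\infty$, then $r\ge e^{-u}$ and the left side is at most $e^{2M}=t^{-1/2}\lesssim M^{2-2k}/t$. Hence $\bar r^{\,2k}\lesssim x^{2k}M^{2-2k}r^2/t$.

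By (S2.3), $x^{2k}M^{2-2k}\lesssim(t/\delta)^kM^{2-2k}=\delta$. Combining the three ranges and using $r\le\rho$,
$$
\|r'(K)f\|^2\lesssim(x/M)^{2k-2}\|\bar r(K)f\|^2+(\delta/t)Z .
$$
Lemma 3(a) and (S2.4) give $\|\bar r(K)f\|^2\lesssim t/\delta$. The first term is therefore at most a constant times $(t/\delta)^kM^{2-2k}=\delta$. This proves (S2.7).

**Step 4: Conclusion.** By Lemma 3(b), (S2.4) and (S2.7), $B'\lesssim\delta+(\delta/t)Z$ on $\mathcal G$. The properties of $\omega$ and (S2.6) give
$$
\mathbb E\{\omega(B')\mathbf 1_{\mathcal G}\}\lesssim\delta+(\delta/t)\,\mathbb E\{\omega(Z)\mathbf 1_{\mathcal G}\}\lesssim\delta .
$$
Since $v(\kappa')=\delta$, Lemma 5 yields $w_k\lesssim\delta$. $\square$

*Proof of Theorem 3.* With $M$ and $\delta$ as in (S2.3), take
$$
p=m,\qquad \sigma=1,\qquad \Sigma=\operatorname{diag}(\mu,1,\dots,1),\qquad \mu=M/\sqrt t,\qquad \gamma=Me_1 .
$$
Since $M\le t^{-1/2}$, Assumption C2 holds with $A=1$. Here $\kappa_0=\tau=0$, and
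$$
(1+\kappa)^{-2}\lesssim v(\kappa)\le(1+\kappa)^{-2}+1/n. \tag{S2.8}
$$
As $v(1)\asymp1$ and $b(1)=M^2/(\mu+1)^2\asymp t$, Theorem 1 gives $w_*\gtrsim t$.

**Step 1: The bias of every order.** On $\mathcal G$, write $K=\mu g_1g_1^\top+K'$, where $\|K'\|\le4$ and $1/2\le\|g_1\|\le2$. The largest eigenvalue of $K$ lies in $[\mu/4,4\mu]$, and all the others are at most $4$.

Let $P$ project onto the orthogonal complement of the leading eigenvector. The identity $\mu\|g_1\|^2Pg_1=PKg_1-PK'g_1$ gives $\|Pg_1\|\le16/\mu$. Since $f=Mg_1$, we get $\|Pf\|^2\le256t$ and $\|(I-P)f\|^2\asymp M^2$. By Lemma 3(b), for every order and every $\kappa$,
$$
M^2r(4\mu)^2\lesssim B\lesssim M^2r(\mu/4)^2+t, \tag{S2.9}
$$
with absolute constants.

**Step 2: The higher order achieves $t$.** If $l<\infty$, take $\kappa=t^{-1/2}$. Then $\mu/\kappa=M$, so $B\lesssim M^{2-2l}+t=2t$ on $\mathcal G$.

If $l=\infty$, take order $j=\lceil\log(1/t)\rceil$ and $\kappa=\mu/(8j)\asymp t^{-1/2}$. Then $r(\mu/4)=3^{-j}\le t$, and again $B\lesssim t$ on $\mathcal G$.

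In both cases $v(\kappa)\lesssim t$. Lemma 5 gives $w_l\lesssim t$, and hence $w_*\asymp w_l\asymp t$.

**Step 3: Order $k$ cannot beat $\delta$.** If $\kappa\le\delta^{-1/2}$, Lemma 4(b) and (S2.8) give $V\gtrsim\delta$ on $\mathcal G$. If $\kappa>\delta^{-1/2}$, use (S2.9) and $\mu^2\delta=M^2\delta/t\ge1$ to obtain, on $\mathcal G$,
$$
B\gtrsim M^2(1+4\mu\sqrt\delta)^{-2k}\gtrsim M^2(\mu^2\delta)^{-k}=M^{2-2k}t^k\delta^{-k}=\delta .
$$
Lemma 1 now gives $w_k\gtrsim\delta$. The reverse inequality follows from Theorem 2, applied with a constant multiple of $t$. $\square$

## Bibliography

Cheng, C. (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Dhillon, P. S., D. P. Foster, S. M. Kakade, and L. H. Ungar (2013). A risk comparison of ordinary least squares vs ridge regression. *Journal of Machine Learning Research 14*, 1505–1511.

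Engl, H. W., M. Hanke, and A. Neubauer (1996). *Regularization of Inverse Problems*. Kluwer.

Gao, Z. and R. S. Tsay (2024). Optimal bias-correction and valid inference in high-dimensional ridge regression: A closed-form solution. arXiv:2405.00424.

Kim, J., H. Fu, P. Bartlett, J. D. Lee, and J. Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics 28*(5), 1302–1338.

Lei, J., M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association 113*(523), 1094–1111.

Shao, J. and X. Deng (2012). Estimation in high-dimensional linear models with deterministic design matrices. *The Annals of Statistics 40*(2), 812–831.

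Tsigler, A. and P. L. Bartlett (2023). Benign overfitting in ridge regression. *Journal of Machine Learning Research 24*(123), 1–76.

Wahl, M. (2021). Van Trees inequality, group equivariance, and estimation of principal subspaces. arXiv:2107.08723.

Warmuth, M. K., W. Kotłowski, M. Jones, and E. Amid (2024). Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697.

Wu, J., P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu (2025). Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251.

Wu, J., P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (in press). Efficient prediction intervals via debiased conformal threshold ridge regression. *Statistica Sinica*, doi:10.5705/ss.202025.0383.

Zhang, Y. and D. N. Politis (2022). Ridge regression revisited: Debiasing, thresholding and bootstrap. *The Annals of Statistics 50*(3), 1401–1422.
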